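\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\lst}{\leq_{\mathrm{st}}}
\newcommand{\ldisp}{\leq_{\mathrm{disp}}}
\newcommand{\lew}{\leq_{\mathrm{ew}}}

\title[Sobol indices and stochastic orders: a direct proof]{On a direct proof of the monotonicity of Sobol indices under stochastic ordering of an input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cousin, Janon, Maume-Deschamps and Niang showed that the Sobol indices of additive and product models are monotone for the excess wealth order and the dispersive order respectively. We prove both results from the definitions, by one change of variable and one symmetrization. No theorem on stochastic orders is used.
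\end{abstract}

\maketitle

\section*{Introduction}

A Sobol index measures the share of the variance of a model output that is due to one of its independent inputs. If that input becomes less uncertain, one expects its index to fall and the other indices to rise. Cousin, Janon, Maume-Deschamps and Niang \cite{CJMN} confirmed this under monotonicity and convexity assumptions. Their main result has two parts: one for additive models and the excess wealth order (\cite[Theorem 2.1]{CJMN}), and one for product models and the dispersive order (\cite[Theorem 2.3]{CJMN}). Throughout, numbering and comparisons refer to the arXiv version of their paper.

Their proofs draw on a good deal of theory. The additive part uses the closure of the excess wealth order under non-decreasing convex maps (\cite[Theorem 4.2]{SSS}, quoted for continuous laws), and then passes through the dilation order. The product part computes every term of the Hoeffding decomposition by inclusion--exclusion. It then applies a closure theorem for the dispersive order and passes through the star and Lorenz orders (see \cite{SS07}).

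We prove both parts in full (Theorems \ref{th:add} and \ref{th:prod}) without these results, and with no order other than those in the statements. For the additive part, we write the variance as the integral of a product of three non-negative factors, each of which increases with the input. For the product part, we integrate a two-point inequality and insert the result in a closed formula for the total indices. The first argument allows atoms. It also shows that the hypothesis of \cite{CJMN} on the supports serves only to order the means.

Several ingredients are known. The comparison of variances of increasing convex transforms under the excess wealth order goes back to Shaked and Shanthikumar \cite{SS98}, who use an auxiliary order; a version for covariances is \cite[Corollary 3.2]{FPS}. The excess wealth order has a known description by inverse stop-loss transforms (\cite[Section 3.C]{SS07}). The point of the present proof is to take the stop-loss level as the variable of integration in Hoeffding's covariance identity (\cite{H}, see also \cite{SW}), which makes the closure theorem unnecessary. In the product part, inequality \eqref{eq:incr} is the usual argument for transforming the dispersive order (\cite[Section 3.B]{SS07}), and the symmetrization is the classical proof of Chebyshev's integral inequality. Formula \eqref{eq:total} for total indices is standard (\cite{HS,Sobol}), as are closed formulas for product functions (see e.g.\ \cite{Owen}). What we need from these ideas is proved below.

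For $X=(X_1,\ldots,X_k)$, the vector with the $j$-th coordinate removed is written $X^{-j}$. A star marks every object attached to the less uncertain input.

Section \ref{sec:var} contains the two inequalities in one variable. Section \ref{sec:sobol} deduces the comparison of Sobol indices. Two examples are given in Section \ref{sec:ex}, and Section \ref{sec:concl} concludes.

\section{Effect of the stochastic orders on the variance}\label{sec:var}

\subsection{Stochastic orders}
Let $Z$ be a real random variable with distribution function $F$, and put $\Fb=1-F$. Its quantile function $q$ is characterized by
\begin{equation}\label{eq:quant}
q(p)\leq t\iff p\leq F(t)\qquad(0<p<1,\ t\in\R).
\end{equation}
Under Lebesgue measure on $(0,1)$, $q$ has the law of $Z$. If $Z$ is integrable, its stop-loss transform is
\[
\pi(t)=\E(Z-t)_+=\int_t^\infty\Fb(s)\,ds .
\]
We write $F_*$, $q_*$, $\pi_*$ for the same functions attached to $Z^*$.

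\begin{defi}
The usual stochastic, dispersive and excess wealth orders are given by:
\begin{enumerate}
\item $Z^*\lst Z$ if $\Fb_*\leq\Fb$, that is, if $q_*\leq q$;
\item $Z^*\ldisp Z$ if $q-q_*$ is non-decreasing;
\item $Z^*\lew Z$ if both variables are integrable and $\pi_*(q_*(p))\leq\pi(q(p))$ for all $p\in(0,1)$.
\end{enumerate}
\end{defi}

In this section $g$ is a real function on $\R$, and $g(Z)$ and $g(Z^*)$ are assumed square integrable.

\subsection{Variance and the excess wealth order}
Let $Z$ be integrable. The function $\pi$ is a continuous decreasing bijection from the interval $\{\Fb>0\}$ onto $(0,\infty)$, and it vanishes elsewhere. Let $\tau$ be the inverse bijection, and let
\[
\rho(z)=\frac{F(\tau(z))}{1-F(\tau(z))},\qquad z>0 .
\]
Since $\int_{\tau(z)}^\infty\Fb=z$ for all $z>0$, the substitution $z=\pi(t)$ carries the measure $\Fb(t)\,dt$ on $\{\Fb>0\}$ to $dz$. Hence it carries $F(t)\,dt$ to $\rho(z)\,dz$.

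\begin{lemma}\label{lem}
Let $g$ be non-decreasing and convex, with right derivative $g'$. Then
\begin{align}
\tau(z)&=\E Z-z+\int_z^\infty\rho(y)\,dy,\label{eq:tau}\\
\var g(Z)&=2\iint_{0<y<z}\rho(z)\,g'(\tau(z))\,g'(\tau(y))\,dy\,dz.\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
Taking expectations in $t=Z-(Z-t)_++(t-Z)_+$ gives
\[
t=\E Z-\pi(t)+\int_{-\infty}^tF(s)\,ds .
\]
At $t=\tau(z)$, this is \eqref{eq:tau}. Next, let $Z'$ be an independent copy of $Z$. By symmetry and Tonelli's theorem,
\begin{align*}
\var g(Z)=\E\big[(g(Z)-g(Z'))_+^2\big]
&=2\,\E\iint_{Z'\leq s<t<Z}g'(s)g'(t)\,ds\,dt\\
&=2\iint_{s<t}g'(s)g'(t)\,F(s)\Fb(t)\,ds\,dt .
\end{align*}
Only $s,t\in\{\Fb>0\}$ contribute, and the substitution $z=\pi(s)$, $y=\pi(t)$ gives \eqref{eq:var}.
\end{proof}

\begin{prop}\label{prop:ew}
If $Z^*\lew Z$, $\E Z^*\leq\E Z$ and $g$ is non-decreasing and convex, then $\var g(Z^*)\leq\var g(Z)$.
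\end{prop}

\begin{proof}
Fix $z>0$ and let $p=F_*(\tau_*(z))\in[0,1)$. If $p>0$, then $q_*(p)\leq\tau_*(z)$ by \eqref{eq:quant}, so
\[
z\leq\pi_*(q_*(p))\leq\pi(q(p)).
\]
Thus $q(p)\leq\tau(z)$, that is, $p\leq F(\tau(z))$. The last inequality also holds if $p=0$. Therefore $\rho_*\leq\rho$, and \eqref{eq:tau} gives $\tau_*\leq\tau$. As $g'$ is non-negative and non-decreasing, each of the three factors in \eqref{eq:var} is non-negative, and is no larger for $Z^*$ than for $Z$.
\end{proof}

\subsection{Relative variance and the dispersive order}

\begin{prop}\label{prop:disp}
Let $Z^*\ldisp Z$ and $Z^*\lst Z$. If $g=e^h$, where $h$ is non-decreasing and convex or non-increasing and concave, then
\[
\frac{\E[g(Z^*)^2]}{(\E g(Z^*))^2}\leq\frac{\E[g(Z)^2]}{(\E g(Z))^2}.
\]
\end{prop}

\begin{proof}
On $(0,1)$, put $a=(g\circ q_*)/\E g(Z^*)$ and $b=(g\circ q)/\E g(Z)$. Then $\int a=\int b=1$, and we must show that $\int a^2\leq\int b^2$.

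Let $u<v$ and $\delta=q_*(v)-q_*(u)\geq0$. The two orders give $q_*(u)\leq q(u)$ and $q(u)+\delta\leq q(v)$. So, if $h$ is non-decreasing and convex,
\begin{equation}\label{eq:incr}
\begin{split}
0\leq h(q_*(v))-h(q_*(u))&\leq h(q(u)+\delta)-h(q(u))\\
&\leq h(q(v))-h(q(u)).
\end{split}
\end{equation}
Exponentiating, we get $1\leq a(v)/a(u)\leq b(v)/b(u)$. If $h$ is non-increasing and concave, \eqref{eq:incr} applies to $-h$, and both of these inequalities are reversed. In either case, with $w=a+b$,
\[
\big(a(u)b(v)-a(v)b(u)\big)\big(w(v)-w(u)\big)\geq0 .
\]
The left side is symmetric in $u$ and $v$. Its integral over $(0,1)^2$ is therefore non-negative, and it equals $2\int(b-a)w=2\int b^2-2\int a^2$.
\end{proof}

\begin{remark}
Both proofs apply to a continuous $g$ defined only on an interval $I$ that contains the values of $Z$ and $Z^*$. Inequality \eqref{eq:incr} uses only points of $I$. In Lemma \ref{lem}, extend $g'$ from the interior of $I$ by $0$ on the left and $+\infty$ on the right, with the convention $0\cdot\infty=0$.
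\end{remark}

\section{Effect on Sobol indices}\label{sec:sobol}

\subsection{Some reminders on Sobol indices}
Let $X_1,\ldots,X_k$ be independent and let $Y=f(X)$. Fix $i$, let $X_i^*$ be independent of $X^{-i}$, and let $Y^*$ be the output obtained when $X_i^*$ replaces $X_i$. For the indices to be defined, $Y$ and $Y^*$ must have finite, non-zero variances, and we assume this throughout.

The Hoeffding decomposition is the orthogonal sum $Y=\sum_{\alpha\subset\{1,\ldots,k\}}f_\alpha$, where $f_\alpha$ depends only on $(X_j)_{j\in\alpha}$ and has mean zero in each of these variables. The first order and total indices are
\[
S_j=\frac{\var\E(Y\mid X_j)}{\var Y},\qquad
S_{T_j}=\frac{\sum_{\alpha\ni j}\var f_\alpha}{\var Y}.
\]
Integrating out $X_j$ removes exactly the terms with $j\in\alpha$. Thus $\sum_{\alpha\ni j}f_\alpha=Y-\E(Y\mid X^{-j})$, and
\begin{equation}\label{eq:total}
S_{T_j}=\frac{\E\var(Y\mid X^{-j})}{\var Y}.
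\end{equation}
The indices of $Y^*$ are written $S_j^*$ and $S_{T_j}^*$.

\subsection{Comparison when there are no interactions}
Let $\ell$ and $\ell_*$ be the left end points of the supports of $X_i$ and $X_i^*$. Case (a) below is \cite[Theorem 2.1]{CJMN}.

\begin{theorem}\label{th:add}
Let $f(x)=g_1(x_1)+\cdots+g_k(x_k)+K$, with $K\in\R$, real functions $g_j$, and $g_i$ non-decreasing and convex. Suppose that $X_i^*\lew X_i$ and that
\[
\text{\rm(a)}\ -\infty<\ell_*\leq\ell,\qquad\text{or, more generally,}\qquad\text{\rm(b)}\ \E X_i^*\leq\E X_i .
\]
Then $S_i^*\leq S_i$, and $S_j^*\geq S_j$ for all $j\neq i$.
\end{theorem}

\begin{proof}
Under (a), let $p\downarrow0$ in the definition of $X_i^*\lew X_i$. This gives $\pi_*(\ell_*)\leq\pi(\ell)$, that is, $\E X_i^*-\ell_*\leq\E X_i-\ell$. So (b) holds.

By Fubini's theorem, the independent summands of $Y$ and of $Y^*$ are square integrable. With $v_j=\var g_j(X_j)$, we have
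\[
S_j=\frac{v_j}{v_1+\cdots+v_k}.
\]
Passing to $Y^*$ changes only $v_i$, and $v_i^*\leq v_i$ by Proposition \ref{prop:ew}. Hence $S_j^*\geq S_j$ for $j\neq i$. As the indices sum to $1$, we also get $S_i^*\leq S_i$.
\end{proof}

\subsection{Comparison when there are interactions}
The next statement is \cite[Theorem 2.3]{CJMN}.

\begin{theorem}\label{th:prod}
Let $f(x)=g_1(x_1)\cdots g_k(x_k)+K$, with $K\in\R$ and real functions $g_j$. Suppose that $\log g_i$ is non-decreasing and convex or non-increasing and concave, and that $X_i^*\ldisp X_i$ and $X_i^*\lst X_i$. Then $S_{T_i}^*\leq S_{T_i}$, and $S_{T_j}^*\geq S_{T_j}$ for all $j\neq i$.
\end{theorem}

\begin{proof}
The number $M=\E[(Y-K)^2]=\prod_j\E[g_j(X_j)^2]$ is finite and positive, hence so is each factor. Put
\[
r_j=\frac{(\E g_j(X_j))^2}{\E[g_j(X_j)^2]}\in[0,1].
\]
By independence, $\var Y=M(1-r_1\cdots r_k)$ and $\E\var(Y\mid X^{-j})=M(1-r_j)$. So \eqref{eq:total} reads
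\begin{equation}\label{eq:closed}
S_{T_j}=\frac{1-r_j}{1-r_1\cdots r_k}.
\end{equation}
The same holds for $Y^*$ with $r_i$ replaced by $r_i^*$, and $r_i^*\geq r_i$ by Proposition \ref{prop:disp}. For $j\neq i$, the numerator is unchanged, while the denominator stays positive and does not increase. Hence $S_{T_j}^*\geq S_{T_j}$. Finally, with $c=\prod_{j\neq i}r_j\in[0,1]$,
\[
S_{T_i}-S_{T_i}^*=\frac{(1-c)(r_i^*-r_i)}{(1-cr_i)(1-cr_i^*)}\geq0.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows what condition (b) adds to Theorem \ref{th:add}.

\begin{ex}
Let $X_i$ be non-constant with finite mean $m$, and contract it towards its mean: $X_i^*=m+\lambda(X_i-m)$ with $0<\lambda<1$. Then $\pi_*\circ q_*=\lambda\,\pi\circ q$, so $X_i^*\lew X_i$, and (b) holds. Condition (a) fails, because either $\ell_*=-\infty$ or $\ell_*>\ell$. In particular, Theorem \ref{th:add} covers a Gaussian input whose standard deviation is reduced.
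\end{ex}

The second shows that the additive and product forms cannot be freely mixed.

\begin{ex}
Let $f(x)=e^{x_1}x_2+x_3$, with $X_2$ and $X_3$ standard Gaussian. Let $X_1^*$ be uniform on $[0,1]$ and $X_1$ uniform on $[1,2]$, so that $X_1^*\ldisp X_1$ and $X_1^*\lst X_1$. By \eqref{eq:total}, $S_{T_2}=A/(A+1)$ with $A=\E e^{2X_1}$. Since $A^*=e^{-2}A$, we have $S_{T_2}^*<S_{T_2}$. Thus Theorem \ref{th:prod} does not extend to sums of products over disjoint blocks in the form stated in Proposition 2.7 of the arXiv version of \cite{CJMN}.
\end{ex}

\section{Concluding remarks}\label{sec:concl}

In each model, the indices depend on the law of $X_i$ through a single number: $v_i$ for a sum and $r_i$ for a product. The monotonicity of that number can be read from an integrand, once the two laws are matched in the way suited to the order. For the dispersive order, one matches points with the same quantile level. For the excess wealth order, one matches points with the same stop-loss level. Neither matching requires a density or a continuous distribution function.

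\end{document}
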